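\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}

\title{Profit-Seeking Learners Force Price Jumps in Automated Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
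\maketitle
\thispagestyle{empty}

\begin{abstract}
Profit-seeking AI agents are known to amplify the stress caused by trend-followers. We prove that they also create stress on their own. Agents learn how much to hold in each of the $n$ batches of a recurring session, trading against smooth scheduled flow on an automated market maker. Without them the expected price moves by $O(1/n)$ per batch. They have enough capital to make it flat, and the flat price is an equilibrium. Yet learning produces single-batch jumps whose size does not shrink with $n$. This holds for every finite mixture of exponential-weights learners, every analytic pool, every nonconstant Lipschitz flow within their capacity, arbitrarily small step sizes, and every execution rule that fills a batch between its opening and closing quotes. It survives momentum, optimism, sampling noise, and small fees. The bound is tight: if fills may deviate from quotes by $\Lambda$ times the largest price move, the smallest achievable jump is of order $1/(1+\Lambda)+1/n$. Under the constant-product pool's own execution rule and for small flows, the damage is permanent: for a positive fraction of all learning time, either the price leaves a fixed band or the predictable part of realized variance is of order $n^2$ times its value without learners.
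\end{abstract}

\newpage
\setcounter{page}{1}

\section{Introduction}\label{sec:intro}

Much order flow arrives on a schedule: funds rebalance, large orders are sliced over hours, and positions are adjusted around funding times. In the classical account, speculators buy when such flow depresses the price and sell when it lifts the price, and so smooth it out~\cite{friedman1953}. The speculators are now often learning algorithms, and the venue is often an automated market maker (AMM). Aldridge~\cite{aldridge2026} asks which objectives stabilize such a market, and shows that profit-seeking learners ride a herd of trend-followers and lengthen its stress episodes. In that model the herd comes from a momentum bonus in some agents' rewards, and the profit-seekers choose among three fixed rules. If the herd is removed, they do nothing.

This leaves the basic case open. If every agent is rewarded for profit alone and may time its trades freely, is the market safe? If not, can a better execution rule make it safe? We show that the market is not safe, and that no rule that fills orders near the quoted price repairs it. The cause is the learning process itself. The price is smooth before learning starts, and it would be flat at equilibrium, but on the way learning compresses a gradual drift into an abrupt move.

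\subsection{Our results}\label{sec:results}

As in~\cite{aldridge2026}, the return in batch $t$ is $r_t=I_t+\eta_t$, where $I_t$ is price impact and $\eta_t$ is news. A session has $n$ batches, so large $n$ means a fast market. Our measure of stress is the \emph{jump} $J=\max_t|I_t|$, the largest move in a session that has nothing to do with news. Scheduled flow alone gives $J=O(1/n)$. Each agent's holding at a given time of day is a nondecreasing function of the payoff that holding at that time has earned so far.

\paragraph{Learning cannot avoid jumps (Section~\ref{sec:jumps}).} Over the first $O(n)$ units of learning time, the average jump is at least a constant independent of $n$. A jump of this size occurs while three quarters of the initial mispricing is still present (Theorem~\ref{thm:main}, Corollary~\ref{cor:impossible}). The execution rule may be adaptive or random, provided that it fills each batch between its opening and closing quotes. We need neither convexity nor small flows. We need one nondegeneracy condition, which always holds for exponential weights on an analytic pool and for gradient ascent on a constant-product pool (Proposition~\ref{prop:nondeg}). Momentum, optimism, delays, sampled payoffs, and small fees do not change the conclusion (Corollary~\ref{cor:robust}).

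\paragraph{Path-independent pools never settle (Section~\ref{sec:permanent}).} Suppose that orders execute along the pool's curve, and that a curvature condition holds, as it does for the constant-product pool with symmetric learners. Then for a positive fraction of every long stretch of learning, however late, one of two things happens. Either the price leaves a band whose width does not depend on how small the flow is, or a positive fraction of \emph{all batches} see a fall of constant size (Theorem~\ref{thm:permanent}, Corollary~\ref{cor:frequency}).

\paragraph{The optimal remedy (Section~\ref{sec:surcharge}).} Clearing each batch at its closing quote makes learning converge to the flat price, but the jumps still occur along the way. A surcharge of $\Lambda$ times the batch's price move reduces the worst jump to order $1/(1+\Lambda)+1/n$, and no rule with the same slippage does better (Theorem~\ref{thm:surcharge}). To keep the market as smooth as it was without learners, $\Lambda$ must grow linearly with the number of batches.

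\paragraph{Techniques.} Agents learn to buy ahead of a predictable rise, which moves the rise earlier. In the formal limit $n\to\infty$ this motion obeys a scalar conservation law, with time of day as the space variable, and jumps are its shocks. Passing to that limit is not an option for us, because the execution rule is arbitrary and the dynamics need not converge to it. We use two discrete arguments. (i) For each price level we build a potential whose peaks keep their height unless the price jumps. Following one valley for many rounds then shows that it must travel at two different speeds. (ii) Path independence gives a second exact flux identity. Pairing it with the first yields a bounded quantity that is driven down at a fixed rate whenever the market is calm.

\subsection{Related work}\label{sec:related}

Speculators can destabilize prices in equilibrium by anticipating feedback traders~\cite{dssw1990} or preying on a forced seller~\cite{bp2005}. Schied and Zhang~\cite{sz2019} find oscillating equilibria in a two-player market impact game and determine the quadratic cost that removes them. In our model a perfectly calm equilibrium exists, and the stress comes from learning it. The closest economic precursor is Farmer~\cite[Section~4.4]{farmer2002}, who shows in a linear impact model that exploiting a price pattern moves it earlier. Theorem~\ref{thm:main} shows that nonlinearity turns this motion into jumps. Agent-based studies report instability from the absorption of information~\cite{pp2012}, from a learner facing a herd~\cite{zcw2026}, and from language-model traders~\cite{ws2026}. We know of no earlier lower bound on learning-induced price moves that holds across execution rules.

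The energy in Section~\ref{sec:permanent} is the one used to show that regularized learning cycles or diverges in zero-sum games~\cite{mpp2018,bailey2018}. That argument gives non-convergence, which is compatible with a smooth pattern that circulates harmlessly forever. It does not bound single-batch moves from below uniformly in $n$ and the step size. Shocks in the distribution of actions under gradient dynamics appear in~\cite{fo2008}.

Our tools come from the theory of conservation laws. Tracking extrema is a known way to prove convergence of difference schemes~\cite{ll1999}; we use it for a lower bound that covers arbitrary schemes. The functional in Section~\ref{sec:permanent} is a discrete, spatially inhomogeneous version of the interaction identities of Tartar and Varadhan~\cite{tartar1979,gp2013}. The upper bounds in Section~\ref{sec:surcharge} use standard monotonicity arguments~\cite{harten1983}. With linear impact and small steps, path-independent execution gives a centered difference scheme. Goodman and Lax~\cite{gl1988} analyzed the grid-scale oscillations of an integrable scheme of this type, and Herrmann~\cite{herrmann2012} documents them numerically for non-integrable ones. Theorem~\ref{thm:permanent} bounds such oscillations from below without integrability, for as long as the solution stays where the flux is strictly convex or strictly concave.

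\paragraph{Organization.} Sections~\ref{sec:agents} and~\ref{sec:model} define the learners and the market. Section~\ref{sec:jumps} proves the impossibility theorem, Section~\ref{sec:permanent} treats path-independent pools, and Section~\ref{sec:surcharge} gives the matching upper bound. Sections~\ref{sec:empirical} and~\ref{sec:regulation} discuss evidence and regulation.

\section{Learning agents as response functions}\label{sec:agents}

A session consists of $n\ge3$ batches and repeats, so holdings, prices, and scores are $n$-periodic sequences indexed by $t\in\Z$. Sums over $t$ run over one period, and $\osc$ denotes maximum minus minimum. A policy specifies the holding $e_t$ after each batch. If orders in batch $t$ are filled at expected price $\pi_t$, the expected profit per session is
\[
-\sum_t\pi_t(e_t-e_{t-1})=\sum_te_t(\pi_{t+1}-\pi_t).
\]
This is the whole reward. Agents are nonatomic, as in~\cite{aldridge2026}, and take the fills as given.

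Learning proceeds in rounds $k=0,1,\dots$. Policies are fixed within a round. After round $k$, the \emph{score} of each batch is updated by the payoff of holding one unit until the next batch:
\begin{equation}\label{eq:score}
\theta^{k+1}_t=\theta^k_t+\gamma_k(\pi^k_{t+1}-\pi^k_t),\qquad\theta^0_t=0 .
\end{equation}
The steps $\gamma_k\in(0,1]$ are arbitrary, except that the \emph{learning time} $\tau_k=\sum_{j<k}\gamma_j$ tends to infinity. Each agent holds a nondecreasing function of the score. Examples are:
\begin{itemize}[leftmargin=1.2em]
\item \textbf{Exponential weights.} With initial exposure $e\in(0,1)$ and learning rate $\alpha>0$, the exposure is $e\exp(\alpha\theta)/(1-e+e\exp(\alpha\theta))$. This is the discrete-time replicator dynamics.
\item \textbf{Gradient ascent.} With lazy projection, the holding is $\alpha\theta$ clipped to the position limits.
\item \textbf{Other smooth rules.} Any continuous-time rule $\dot e_t=m(e_t)(\pi_{t+1}-\pi_t)$ with smooth $m>0$, such as two-action softmax policy gradient, makes the holding a function of the score. We discretize it by~\eqref{eq:score}.
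\end{itemize}
Agents may differ in size, rule, initial exposure, and learning rate. Only their total holding matters. Measured from its initial value, it equals $f(\theta_t)$ for a single \emph{response function} $f$.

\begin{assumption}\label{ass:f}
The function $f$ is nondecreasing and $L$-Lipschitz, where $L\ge1$, and $f(0)=0$. The position limits $K_+=\sup f$ and $K_-=-\inf f$ are finite and positive. Each value in $(-K_-,K_+)$ is taken exactly once, and the inverse $g:(-K_-,K_+)\to\R$ is locally Lipschitz.
\end{assumption}

\section{A timing model of an automated market}\label{sec:model}

\paragraph{The AMM.} When traders have bought a net $y$ units from the pool, its marginal price is $p(y)$. The linear impact model of~\cite{aldridge2026} is $p(y)=\lambda y$. A constant-product pool with initial reserves $(R,R')$ has $p(y)=RR'/(R-y)^2$. We take $R$ larger than any attainable holding and extend $p$ linearly outside the attainable range. News adds a martingale with increments $\eta_t$ to all prices. It does not affect expected payoffs, so we work with prices net of news.

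\paragraph{Order flow.} Scheduled traders hold $Q_t=Q(t/n)$ after batch $t$, where $Q$ is a fixed $1$-periodic function. In round $k$, total holdings, quotes, impacts, and the jump are
\begin{equation}\label{eq:price}
Y^k_t=Q_t+f(\theta^k_t)+Z^k_t,\qquad P^k_t=p(Y^k_t),\qquad I^k_t=P^k_t-P^k_{t-1},\qquad J_k=\max_t|I^k_t| .
\end{equation}
The disturbance $Z$ is zero in the basic model. It will let us add other traders and other learning rules.

\begin{assumption}\label{ass:p}
All chord slopes of $p$ lie in $[1/L,L]$. The flow $Q$ is Lipschitz and nonconstant, and the learners can absorb it: $\osc Q<\min(K_-,K_+)$.
\end{assumption}

Both assumptions are in force throughout.

\paragraph{Execution.} An \emph{execution rule} assigns to each batch a fill $\pi_t^k$, common to all learners. Under \emph{path-independent execution}, the fill is the average price along the pool's curve:
\begin{equation}\label{eq:path}
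\pi_t=\int_0^1p\big(Y_{t-1}+u(Y_t-Y_{t-1})\big)\,du .
\end{equation}
For linear impact this is the batch midpoint of~\cite{aldridge2026}. Under \emph{uniform-price execution}, $\pi_t=P_t$, as in a batch auction~\cite{bcs2015,cf2023}. A rule has \emph{slippage at most $\Lambda$} if $|\pi^k_t-P^k_t|\le\Lambda J_k$ for all $k$ and $t$. Every rule that fills between $P_{t-1}$ and $P_t$ has slippage at most $1$.

\paragraph{Two calm benchmarks.} Let $Z=0$. Before learning, $J_0\le L\Lip(Q)/n$. At the other extreme, the scores $g(y-Q_t)$ make the price flat at $p(y)$. Under any rule with finite slippage all payoffs then vanish, so this is a Nash equilibrium. The average score needed to hold the price at $p(y)$, and its limit as $n\to\infty$, are
\[
G_n(y)=\frac1n\sum_tg(y-Q_t),\qquad G(y)=\int_0^1g\big(y-Q(x)\big)\,dx .
\]
Both are continuous and strictly increasing on $\cY=(\max Q-K_-,\,\min Q+K_+)$, an interval that contains $[\min Q,\max Q]$. They have unique zeros $y_n$ and $y^*$, which lie in $[\min Q,\max Q]$. Also $G_n\to G$ locally uniformly, so $y_n\to y^*$. The update~\eqref{eq:score} keeps $\sum_t\theta_t=0$, so $p(y_n)$ is the only flat price that learning can reach.

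\begin{definition}[Nondegeneracy]\label{def:nondeg}
For $y\in\cY\setminus\{y^*\}$, the \emph{speed} of level $y$ is
\[
v(y)=\frac{p(y)-p(y^*)}{G(y)} .
\]
The market $(p,f,Q)$ is \emph{nondegenerate} if $v$ is not constant on any punctured neighborhood of $y^*$.
\end{definition}

\begin{proposition}[Standard markets are nondegenerate]\label{prop:nondeg}
The market is nondegenerate for every flow $Q$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $p$ is real-analytic on $\cY$, and $f$ is real-analytic on $\R$ with $f'>0$. This covers every finite mixture of exponential-weights learners on a linear or constant-product pool.
\item $f$ is linear between its limits, and $p$ is not affine on any subinterval of $\cY$. This covers gradient ascent on a constant-product pool.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $g$ is analytic and $g(u)\to\infty$ as $u\uparrow K_+$. Since $Q$ has compact range, $G$ is analytic on $\cY$. Suppose that $v$ is constant near $y^*$. The constant is positive, so $G$ is a multiple of $p-p(y^*)$ near $y^*$, and hence on all of $\cY$. Then $G'$ is bounded. On the other hand,
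\[
\Lip(Q)\,G'(y)\ge\int_0^1g'\big(y-Q(x)\big)\,|Q'(x)|\,dx\ge g(y-\min Q)-g(y-\max Q).
\]
As $y\uparrow\min Q+K_+$, the first term on the right tends to infinity, and the second stays bounded because $Q$ is nonconstant. This is a contradiction.

(ii) Here $G$ is affine, so $v$ is constant near $y^*$ only if $p$ is affine near $y^*$.
\end{proof}

Some such condition is necessary: Theorem~\ref{thm:surcharge}(iii) gives a degenerate market without jumps.

\section{Learning cannot avoid jumps}\label{sec:jumps}

In this section the fills $\pi^k$ and disturbances $Z^k$ are \emph{arbitrary} periodic sequences, and every statement holds path by path. Define
\[
\varepsilon_k=J_k+\max_t|\pi^k_t-P^k_t|+\max_t|Z^k_t|,\qquad E_k=4L^2\sum_{j<k}\gamma_j\varepsilon_j .
\]
For $y\in\cY$, define $S^y:\Z\to\R$ by $S^y(0)=0$ and $S^y(t)-S^y(t-1)=g(y-Q_t)$. The \emph{potential of level $y$} in round $k$ is
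\[
U^y_k(t)=\sum_{j<k}\gamma_j\big(\pi^j_{t+1}-p(y)\big)-S^y(t),\qquad t\in\Z .
\]
By~\eqref{eq:score}, its increments are
\begin{equation}\label{eq:increments}
U^y_k(t)-U^y_k(t-1)=\theta^k_t-g(y-Q_t),\qquad U^y_{k+1}(t)-U^y_k(t)=\gamma_k\big(\pi^k_{t+1}-p(y)\big).
\end{equation}
Write $U_k=U_k^{y_n}$. This potential is periodic because $G_n(y_n)=0$. The \emph{mispricing} is $M_k=\osc(U_k)/n$. When $Z=0$, it vanishes exactly when the price is flat. As $n\to\infty$,
\[
M_0\to\bar M:=\osc_x\int_0^xg\big(y^*-Q(u)\big)\,du,
\]
and $\bar M>0$ because $Q$ is nonconstant. Below, a local maximum of a function on $\Z$ is a point whose value is at least that of both neighbors, and a local minimum is defined likewise.

\begin{lemma}[Only jumps change the height of a peak]\label{lem:peak}
If $t$ is a local maximum or local minimum of $U^y_k$ or of $U^y_{k+1}$, then
\[
|U^y_{k+1}(t)-U^y_k(t)|\le E_{k+1}-E_k .
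\]
Consequently, $|\max U_k-\max U_0|\le E_k$ and $|\min U_k-\min U_0|\le E_k$.
\end{lemma}

\begin{proof}
Let $t$ be a local extremum of $U^y_j$, where $j\in\{k,k+1\}$, and put $\tilde P_s=p(Q_s+f(\theta^j_s))$. By~\eqref{eq:increments}, the number $\theta^j_s-g(y-Q_s)$ is nonnegative for one of $s=t,t+1$ and nonpositive for the other. Since $p$ and $f$ are monotone, $p(y)$ lies between $\tilde P_t$ and $\tilde P_{t+1}$.

For every $s$ we have $|\theta^j_s-\theta^k_s|\le|\pi^k_{s+1}-\pi^k_s|\le2\varepsilon_k$. Hence $|\tilde P_s-P^k_s|\le L(2L\varepsilon_k+\varepsilon_k)\le3L^2\varepsilon_k$. Also $|\pi^k_{t+1}-P^k_s|\le\varepsilon_k$ for $s=t,t+1$. So $|\pi^k_{t+1}-p(y)|\le4L^2\varepsilon_k$, and~\eqref{eq:increments} gives the first claim.

Applying it at a maximizer of $U_k$ and at a maximizer of $U_{k+1}$ shows that the two maxima differ by at most $E_{k+1}-E_k$. Summing over rounds gives the bound for the maximum. The minimum is symmetric.
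\end{proof}

The lemma alone would allow the mispricing to decay slowly, through many small moves. The next theorem rules this out.

\begin{theorem}[Learning forces jumps]\label{thm:main}
For every nondegenerate market there are constants $c,T>0$ and $n_0$, depending only on $(p,f,Q)$, with the following property. Let $n\ge n_0$, let the steps, fills, and disturbances be arbitrary, and let $N$ be the first round with $\tau_N\ge Tn$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\frac1{\tau_N}\sum_{k<N}\gamma_k\varepsilon_k\ge c$.
\item Some round $k<N$ has both $\varepsilon_k\ge c$ and $M_k\ge\frac34M_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Constants.} By nondegeneracy, there are levels $z_1,z_2\in\cY\setminus\{y^*\}$ with $v(z_1)\ne v(z_2)$ that are so close to $y^*$ that $|g(z_i-Q(x))-g(y^*-Q(x))|\le\bar M/10$ for all $x$. Set
\begin{equation}\label{eq:constants}
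T=\frac{\bar M}{|v(z_1)-v(z_2)|}\Big(\frac1{|G(z_1)|}+\frac1{|G(z_2)|}\Big),\qquad c=\frac{\bar M}{40L^2T},\qquad\delta=\frac{nM_0}8 .
\end{equation}
For large $n$ we have $\delta>0$ and $|g(z_i-Q_t)-g(y_n-Q_t)|\le M_0/8$ for all $t$. Call a set $\{s,s+1,\dots,s+n\}$ a \emph{window}. By~\eqref{eq:increments}, for $z\in\{z_1,z_2\}$ and every $k$,
\begin{equation}\label{eq:tilt}
U^z_k-U_k\ \text{ varies by at most $\delta$ on any window.}
\end{equation}
We claim that $E_N>\delta$ for large $n$. Suppose instead that $E_N\le\delta$. Put $u^\star=\max U_0$, so that $\min U_0=u^\star-8\delta$. By Lemma~\ref{lem:peak},
\begin{equation}\label{eq:top}
|\max U_k-u^\star|\le\delta\qquad\text{for all }k\le N .
\end{equation}
Call $s$ \emph{low in round $k$} if $U_k(s)\le u^\star-7\delta$. In that case $s+n$ is also low. Every window contains a maximizer $s'$ of $U_k$. If $s$ is a low point of the same window, then \eqref{eq:tilt} and~\eqref{eq:top} give $U^z_k(s')-U^z_k(s)\ge6\delta-\delta>0$. Therefore, for $k\le N$ and $z\in\{z_1,z_2\}$,
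\begin{equation}\label{eq:interior}
\text{on a window whose endpoints are low in round $k$, neither endpoint maximizes $U^z_k$.}
\end{equation}

\emph{Step 1: follow a valley.} Let $\ell_0\in\{-n+1,\dots,0\}$ minimize $U_0$. Given a local minimum $\ell_k$ of $U_k$, start at $\ell_k$ and repeatedly step to a neighbor at which $U_{k+1}$ is strictly smaller. The walk never reverses direction, and it stops because $U_{k+1}$ is periodic. Its endpoint $\ell_{k+1}$ is a local minimum of $U_{k+1}$. By Lemma~\ref{lem:peak}, every $s$ between $\ell_k$ and $\ell_{k+1}$, inclusive, satisfies
\[
U_{k+1}(s)\le U_{k+1}(\ell_k)\le U_k(\ell_k)+E_{k+1}-E_k .
\]
By induction, the right side is at most $u^\star-8\delta+E_{k+1}$. So for $k<N$, all these points are low in round $k+1$. The point $\ell_0$ is low in round $0$.

\emph{Step 2: the peak beside the valley keeps its height.} Fix $z\in\{z_1,z_2\}$. Let $m_k$ be the maximum of $U^z_k$ on the window that starts at $\ell_k$. For $k<N$, the endpoints of this window are low in both rounds $k$ and $k+1$. By~\eqref{eq:interior}, the maxima of $U^z_k$ and $U^z_{k+1}$ on it are attained at local maxima. By Lemma~\ref{lem:peak}, they differ by at most $E_{k+1}-E_k$.

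Now slide the start of the window from $\ell_k$ to $\ell_{k+1}$, one step at a time. All these windows have low endpoints in round $k+1$. For two consecutive windows, the interior of each is contained in the other, so by~\eqref{eq:interior} the maximum of $U^z_{k+1}$ is the same on both. Hence $|m_{k+1}-m_k|\le E_{k+1}-E_k$, and
\begin{equation}\label{eq:height}
|m_N-m_0|\le\delta .
\end{equation}

\emph{Step 3: the valley has two speeds.} Let $s_k$ be a multiple of $n$ in the window that starts at $\ell_k$, with $s_0=0$. This choice does not depend on $z$. Since $S^z(s_k)=s_kG_n(z)$ and $S^{y_n}(s_k)=0$,
\[
U^z_k(s_k)-U_k(s_k)=-s_kG_n(z)-\big(p(z)-p(y_n)\big)\tau_k .
\]
By~\eqref{eq:tilt}, this number is within $\delta$ of $m_k-\max U_k$. At $k=0$ it is zero. Comparing $k=N$ with $k=0$, and using~\eqref{eq:top} and~\eqref{eq:height}, we get
\[
\big|s_NG_n(z)+\big(p(z)-p(y_n)\big)\tau_N\big|\le4\delta .
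\]
For large $n$ we have $G_n(z)\ne0$. With $v_n(z)=(p(z)-p(y_n))/G_n(z)$, the last bound reads
\begin{equation}\label{eq:speed}
|s_N+v_n(z)\,\tau_N|\le\frac{nM_0}{2|G_n(z)|}.
\end{equation}
So the valley moves toward earlier batches at speed $v_n(z)$, both for $z=z_1$ and for $z=z_2$. Eliminating $s_N$ gives
\[
\frac{\tau_N}n\le\frac{M_0}{2|v_n(z_1)-v_n(z_2)|}\Big(\frac1{|G_n(z_1)|}+\frac1{|G_n(z_2)|}\Big).
\]
The right side depends only on $(p,f,Q,n)$ and tends to $T/2$. For large $n$ this contradicts $\tau_N\ge Tn$. Hence $E_N>\delta$.

\emph{Step 4: conclusion.} Let $N'\le N$ be the first round with $E_{N'}>\delta$. Since $\tau_N\le Tn+1$ and $M_0\to\bar M$, for large $n$ we have
\[
\sum_{k<N'}\gamma_k\varepsilon_k>\frac{nM_0}{32L^2}\ge c\,\tau_N .
\]
This proves (i). It also shows that $\varepsilon_k\ge c$ for some $k<N'$. For that round $E_k\le\delta$, so Lemma~\ref{lem:peak} gives $M_k\ge M_0-2\delta/n=\frac34M_0$. This proves (ii).
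\end{proof}

For the rest of this section, the market is nondegenerate, $n\ge n_0$, and $\bar J=\tau_N^{-1}\sum_{k<N}\gamma_kJ_k$ is the average jump.

\begin{corollary}[No execution rule with bounded slippage prevents jumps]\label{cor:impossible}
Let $Z=0$. Under every execution rule with slippage at most $\Lambda$,
\[
\bar J\ge\frac c{1+\Lambda},
\]
and some round has $J_k\ge c/(1+\Lambda)$ and $M_k\ge\frac34M_0$. In particular, every rule that fills a batch between its opening and closing quotes has $\bar J\ge c/2$, whereas $J_0=O(1/n)$.
\end{corollary}

\begin{proof}
Here $\varepsilon_k\le(1+\Lambda)J_k$. Apply Theorem~\ref{thm:main}.
\end{proof}

Smaller steps therefore only postpone the jumps, and any run that removes more than a quarter of the mispricing passes through one. Because Theorem~\ref{thm:main} allows arbitrary disturbances, it also covers the usual modifications of the learning rule.

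\begin{corollary}[Other learners, other traders, and fees]\label{cor:robust}
Let the step $\gamma$ be constant, and let $\kappa,\Lambda,B\ge0$. Suppose that in rounds $k<N$ the fills satisfy $|\pi^k_t-P^k_t|\le\Lambda J_k+\kappa$, other traders hold arbitrary positions of total size at most $\kappa$, and the learners hold $f(\theta^k_t+\zeta^k_t)$, where
\[
\zeta^k_t=\sum_{j=1}^kb_j\big(\theta^{k-j+1}_t-\theta^{k-j}_t\big)+\xi^k_t,\qquad\sum_{j\ge1}|b_j|\le B,\qquad|\xi^k_t|\le\kappa .
\]
Then
\[
\bar J\ge\frac1{1+\Lambda}\Big(\frac c{3L(1+B)}-\kappa\Big).
\]
\end{corollary}

\begin{proof}
Let $Z$ be the other traders' holdings plus $f(\theta+\zeta)-f(\theta)$. The score changes by at most $(1+2\Lambda)J_k+2\kappa$ after round $k$. So the average of $\max_t|Z^k_t|$ over $k<N$ is at most $\kappa+L\kappa+LB((1+2\Lambda)\bar J+2\kappa)$. The other two terms of $\varepsilon_k$ average at most $(1+\Lambda)\bar J+\kappa$. The total is at most $3L(1+B)((1+\Lambda)\bar J+\kappa)$, and by Theorem~\ref{thm:main}(i) it is at least $c$.
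\end{proof}

The hypotheses include the following cases.
\begin{itemize}[leftmargin=1.2em]
\item \textbf{Optimism, momentum, and delay.} Optimistic learning is $b_1=1$. Averaging payoffs with momentum $\rho\in(0,1)$ is $b_j=-\rho^j$. A delay of $d$ rounds is $b_1=\dots=b_d=-1$.
\item \textbf{Fees.} All learners respond monotonically to the same score, so no two of them trade in opposite directions in a batch. A fee or rebate of $\kappa$ per unit therefore shifts their common marginal fill by at most $\kappa$.
\item \textbf{Sampled payoffs.} Learning from realized payoffs adds $\xi^k_t=\gamma\sum_{j<k}\eta^j_t$ to the score. Suppose the news terms are independent $N(0,\sigma^2/n)$. The Gaussian maximal inequality gives $|\xi^k_t|\le\kappa$ for all $t$ and all $k\le N$, except with probability at most $2n\exp(-\kappa^2/(2\gamma\sigma^2(T+1)))$. This tends to zero if $\gamma=o(1/\log n)$.
\end{itemize}

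\begin{remark}[Feedback of either sign]\label{rem:feedback}
On a linear pool, add feedback traders who hold $\sum_{j=1}^dh_jY_{t-j}$, with total gain $h=\sum_jh_j<1$. They follow trends if the $h_j$ are positive and lean against them if the $h_j$ are negative. Then $Y_t=(Q_t+f(\theta_t))/(1-h)+Z_t$, where $|Z_t|\le J\sum_jj|h_j|/(\lambda(1-h))$. For exponential-weights learners the rescaled market is nondegenerate. So under bounded slippage the average jump is again at least a constant, whichever sign the feedback has.
\end{remark}

\begin{remark}[Size, duration, and direction]\label{rem:size}
Suppose that $p$ and $f$ are $C^2$ near $0$ with $(p\circ f)''(0)\ne0$, and scale a fixed flow by $a\to0$. Then $\bar M\asymp a$, and we may take $z_1$ and $z_2$ on opposite sides of $y^*$ at distance of order $a$. This gives $T\asymp1/a$ and $c\asymp a^2$ in~\eqref{eq:constants}.

If agents average their payoffs over batches within distance $w$, Theorem~\ref{thm:main} applies to the averaged fills. For fills between opening and closing quotes, it gives a move of at least $c/2$ within $w+1$ batches. The resolution of the agents' policies thus bounds the duration of the move.

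The theorem does not specify the sign of the jump. Replacing $(p(y),f(\theta),Q,\pi)$ by $(-p(-y),-f(-\theta),-Q,-\pi)$ reverses every price move, so the model favors neither direction.
\end{remark}

\section{Path-independent pools never settle}\label{sec:permanent}

Theorem~\ref{thm:main} guarantees one large move per session during an initial phase of learning. Under the execution rule~\eqref{eq:path}, much more happens.

\begin{theorem}[Permanent stress]\label{thm:permanent}
Let execution be path-independent and $Z=0$. Suppose that $p$ and $f$ are $C^2$ near $0$ and $(p\circ f)''(0)\ne0$. There are constants $b,c_1,C_1>0$, depending only on $(p,f)$, such that the following holds for every $n$, every step sequence, and every flow with $\max|Q|\le b$ whose values $Q_1,\dots,Q_n$ have variance $a^2>0$. Call a round \emph{calm} if
\[
\max_t|Y_t|\le b\qquad\text{and}\qquad\frac1n\sum_t|I_t|\le c_1a^4 .
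\]
In every block of consecutive rounds with total learning time $\tau\ge C_1n/a^4$, the rounds that are not calm have total learning time at least $c_1a^4\tau$.
\end{theorem}

On a constant-product pool, the curvature condition holds whenever $f''(0)\ge0$. This includes gradient ascent and exponential weights started at exposure $\frac12$. On a linear pool, it holds for exponential weights started at any other common exposure. The band $b$ does not depend on the flow, so for a small flow, leaving the band is a dislocation far larger than the flow itself could cause. We have not optimized the powers of $a$.

To prove the theorem, subtract a constant from $p$ so that $p(y_n)=0$. This changes no payoff. We drop the round index and mark the next round by a superscript $+$. Define
\[
\theta^*_t=g(y_n-Q_t),\qquad A_t=\theta_t-\theta^*_t,\qquad x_t=Y_t-y_n=f(\theta_t)-f(\theta^*_t),
\]
and define the energy and its flux by
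\[
D_t=\int_{\theta^*_t}^{\theta_t}\big(f(u)-f(\theta^*_t)\big)\,du,\qquad\cE=\sum_tD_t,\qquad\phi_t=x_t\pi_t-\Gamma(x_t),
\]
where $\Gamma(x)=\int_0^xp(y_n+u)\,du$. Since $f$ is nondecreasing and $L$-Lipschitz,
\begin{equation}\label{eq:Dbounds}
\frac{x_t^2}{2L}\le D_t\le\frac L2A_t^2 .
\end{equation}

\begin{lemma}[Energy is not dissipated]\label{lem:energy}
There are $d_t\ge0$ such that $D^+_t-D_t=\gamma(\phi_{t+1}-\phi_t)+d_t$. Hence $\cE^+-\cE=\sum_td_t\ge0$, and $\cE\ge na^2/(2L)$ in every round.
\end{lemma}

\begin{proof}
By~\eqref{eq:path}, $\pi_{t+1}(x_{t+1}-x_t)=\Gamma(x_{t+1})-\Gamma(x_t)$. So $\phi_{t+1}=x_t\pi_{t+1}-\Gamma(x_t)$, and $\gamma(\phi_{t+1}-\phi_t)=x_t(\theta^+_t-\theta_t)$. As a function of $\theta_t$, $D_t$ is convex with derivative $x_t$, which gives $d_t\ge0$. The fluxes cancel in the sum over a period. In round $0$ we have $x_t=Q_t-y_n$, so $\cE\ge na^2/(2L)$ by~\eqref{eq:Dbounds}.
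\end{proof}

Lemma~\ref{lem:energy} is a local form of the fact that own impact cancels on a path-independent pool~\cite[Lemma~5.1]{aldridge2026}. It shows that the price pattern cannot disappear. It remains to show that the pattern cannot stay smooth.

\begin{proof}[Proof of Theorem~\ref{thm:permanent}]
\emph{Setup.} By the symmetry in Remark~\ref{rem:size}, we may assume $(p\circ f)''(0)>0$. Our assumptions also give $(p\circ f)'(0)>0$. Choose $\mu>0$ and $b\le1$, with $2b<\min(K_-,K_+)$, such that for every $|u|\le b$ the function $\theta\mapsto p(u+f(\theta))$ has first and second derivatives at least $\mu$ on $\mathcal B=[g(-2b),g(2b)]$. Write $F_t(\theta)=p(Q_t+f(\theta))$. We always have $\theta^*_t\in\mathcal B$ and $F_t(\theta^*_t)=0$. In a calm round we also have $\theta_t\in\mathcal B$.

Below, $C$ denotes constants that depend only on $(p,f)$. In every round, $|x_t|$, $|P_t|$, $|\pi_t|$, and $|\phi_t|$ are at most $C$, because $f$ is bounded. Also
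\begin{equation}\label{eq:coercive}
|A_t|\le C(1+D_t),
\end{equation}
because $|f(\theta^*\pm1)-f(\theta^*)|$ is bounded away from zero for $\theta^*\in\mathcal B$. In a calm round, $|A_t|\le C$ and $D_t\le C$, so $\cE\le Cn$.

\emph{Step 1: an interaction identity.} Let $\omega_t$ be proportional to $1/F_t'(\theta^*_t)$, with $\sum_t\omega_t=1$. Then $\mu/(L^2n)\le\omega_t\le L^2/(\mu n)$. With $U$ the periodic potential of Section~\ref{sec:jumps}, put
\[
H_t=U(t)-\sum_s\omega_sU(s),\qquad W=\sum_tH_tD_t .
\]
By~\eqref{eq:increments},
\[
H_t-H_{t-1}=A_t,\qquad|H_t|\le\sum_s|A_s|,\qquad H^+_t-H_t=\gamma\Big(\pi_{t+1}-\sum_s\omega_s\pi_{s+1}\Big).
\]
Write $W^+-W=\sum_t(H^+_t-H_t)D_t+\sum_tH^+_t(D^+_t-D_t)$ and insert Lemma~\ref{lem:energy}. Summation by parts gives $\sum_tH^+_t(\phi_{t+1}-\phi_t)=-\sum_tA^+_t\phi_t$. Therefore
\begin{equation}\label{eq:virial}
\gamma V=W-W^++\sum_tH^+_td_t,\qquad\text{where}\quad V=\sum_t\big(A^+_t\phi_t-\pi_{t+1}D_t\big)+\cE\sum_t\omega_t\pi_{t+1}.
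\end{equation}

\emph{Step 2: $V$ is large in a calm round.} Let $\hat\phi_t=x_tP_t-\Gamma(x_t)$. Fills lie between consecutive quotes, so
\[
|\pi_{t+1}-P_t|\le|I_{t+1}|,\qquad|\phi_t-\hat\phi_t|\le C|I_t|,\qquad|A^+_t-A_t|\le|I_t|+|I_{t+1}| .
\]
In a calm round, $|A_t|$, $D_t$, and $\cE\omega_t$ are at most $C$. Hence
\begin{equation}\label{eq:V}
V\ge\sum_t\big(A_t\hat\phi_t-P_tD_t\big)+\cE\sum_t\omega_tP_t-C\sum_t|I_t| .
\end{equation}
Each term of the first sum is nonnegative. To see this, let $x(u)=f(u)-f(\theta^*_t)$, and let all integrals run from $\theta^*_t$ to $\theta_t$. Then $A_t=\int1$, $D_t=\int x$, and $P_t=\int F_t'$. Also $\hat\phi_t=\int xF_t'$, because $\Gamma'(x(u))=F_t(u)$. So
\[
A_t\hat\phi_t-P_tD_t=\frac12\iint\big(x(u)-x(u')\big)\big(F_t'(u)-F_t'(u')\big)\,du\,du'\ge0,
\]
since $x$ and $F_t'$ are both increasing on $\mathcal B$.

For the second sum, convexity gives $P_t\ge F_t'(\theta^*_t)A_t+\frac\mu2A_t^2$. The linear terms cancel, because $\omega_tF_t'(\theta^*_t)$ does not depend on $t$ and $\sum_tA_t=0$. By~\eqref{eq:Dbounds} and Lemma~\ref{lem:energy},
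\[
\cE\sum_t\omega_tP_t\ge\frac{\mu^2\cE^2}{L^3n}\ge2c_2na^4,\qquad\text{where }c_2=\frac{\mu^2}{8L^5}.
\]
If $c_1$ is small enough, \eqref{eq:V} now gives $V\ge c_2na^4$ in every calm round.

\emph{Step 3: counting calm rounds.} Consider a block that starts at round $k_0$ and has learning time $\tau$. Let $\tau'$ be the learning time of its rounds that are not calm. If no round of the block is calm, we are done. Otherwise let $k_1$ be its last calm round. The energy is nondecreasing, so $\cE\le Cn$ in all rounds $k\le k_1$. By~\eqref{eq:coercive}, in these rounds $\sum_t|A_t|\le Cn$, $|H_t|\le Cn$, and $|W|\le Cn^2$. It follows that $|V|\le Cn$ for $k<k_1$.

Sum~\eqref{eq:virial} over $k_0\le k<k_1$. The $W$ terms telescope. The $d_t$ are nonnegative and add up to at most $\cE^{k_1}\le Cn$. So $\sum_k\gamma_kV^k\le Cn^2$. The calm rounds in this sum have learning time at least $\tau-\tau'-1$, so Step~2 gives
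\[
c_2na^4(\tau-\tau'-1)-Cn\tau'\le Cn^2 .
\]
Since $a\le1$, this implies $c_2a^4\tau\le C_2(\tau'+n)$, where $C_2$ depends only on $(p,f)$. Take $C_1=2C_2/c_2$. If $\tau\ge C_1n/a^4$, then $\tau'\ge c_2a^4\tau/(2C_2)$. Choosing $c_1\le\min(1,c_2/(2C_2))$ completes the proof.
\end{proof}

\begin{corollary}[Stress in a positive fraction of batches]\label{cor:frequency}
Put $\rho=c_1a^4$. In a round that is not calm but has $\max_t|Y_t|\le b$, at least a fraction $\rho/(8Lb)$ of the batches have $I_t<-\rho/4$, and $\sum_tI_t^2\ge n\rho^2$. Without learners, $\sum_tI_t^2\le L^2\Lip(Q)^2/n$.
\end{corollary}

\begin{proof}
The $I_t$ sum to zero, so their negative parts average more than $\rho/2$. Batches with $I_t\ge-\rho/4$ contribute at most $\rho/4$ to this average, and $|I_t|\le2Lb$ for every batch. This gives the first claim. The second is the Cauchy--Schwarz inequality, and the third follows from the bound on $J_0$.
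\end{proof}

For a fixed flow, $a$ has a positive limit as $n\to\infty$. In these rounds, learning therefore multiplies the predictable part of realized variance by order $n^2$. No larger order is possible, since impacts are bounded.

\section{Adding a surcharge on fast trading}\label{sec:surcharge}

By Corollary~\ref{cor:impossible}, smooth quotes require fills that are far from the quotes, compared with the price moves. We now show that the simplest such rule is optimal. For $\Lambda\ge0$, fill batch $t$ at
\begin{equation}\label{eq:surcharge}
\pi_t=P_t+\Lambda I_t .
\end{equation}
This rule has slippage at most $\Lambda$, and $\Lambda=0$ is uniform-price execution.

\begin{theorem}[Tight tradeoff between slippage and jumps]\label{thm:surcharge}
Use the rule~\eqref{eq:surcharge} with $Z=0$ and a constant step $\gamma\le1/(2L^2(1+2\Lambda))$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Convergence.} The range $\osc P^k$ and the total variation $\sum_t|I^k_t|$ never increase, and $P^k_t\to p(y_n)$ for every $t$.
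\item \textbf{Optimality.} In every round, $J_k\le\osc(P^0)/(1+\Lambda)+J_0$. In a nondegenerate market and for large $n$,
\[
\sup_kJ_k\asymp\frac1{1+\Lambda}+\frac1n,
\]
with constants that depend only on $(p,f,Q)$. No rule with slippage at most $\Lambda$ achieves a smaller order, for any step sequence.
\item \textbf{The degenerate case.} If $p$ is linear and $f$ is linear between its limits, then $J_k\le J_0$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $P^+_t-P_t=w_t(\pi_{t+1}-\pi_t)$, where $w_t/\gamma\in[0,L^2]$ is the chord slope of $\theta\mapsto p(Q_t+f(\theta))$ between $\theta_t$ and $\theta^+_t$. If these two scores coincide, $w_t$ may be chosen freely in $[0,\gamma L^2]$. Substituting~\eqref{eq:surcharge} gives
\begin{align}
P^+_t&=P_t+(1+\Lambda)w_t(P_{t+1}-P_t)+\Lambda w_t(P_{t-1}-P_t),\label{eq:P}\\
\pi^+_t&=\pi_t+(1+\Lambda)w_t(\pi_{t+1}-\pi_t)+\Lambda w_{t-1}(\pi_{t-1}-\pi_t),\label{eq:pi}\\
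I^+_t&=\big(1-\Lambda w_t-(1+\Lambda)w_{t-1}\big)I_t+(1+\Lambda)w_tI_{t+1}+\Lambda w_{t-1}I_{t-1}.\label{eq:I}
\end{align}
By the bound on $\gamma$, the right sides of~\eqref{eq:P} and~\eqref{eq:pi} are convex combinations. So the ranges of the quotes and of the fills are nested from round to round. In~\eqref{eq:I}, all coefficients are nonnegative, and the coefficients of each $I_s$ sum to one over $t$. So the total variation does not increase.

Since quotes stay in their initial range, $|f(\theta^k_t)|\le\osc Q$ for all $k$ and $t$. The function $g$ is Lipschitz on $[-\osc Q,\osc Q]$, so we may take every $w_t$ to be at least a fixed $w_*\in(0,\frac12]$. Then~\eqref{eq:P} multiplies $P$ by a stochastic matrix whose $(t,t)$ and $(t,t+1)$ entries are at least $w_*$. A product of $n$ such matrices has all entries at least $w_*^n$. Hence $\osc P^k\to0$, and the quotes converge to a constant. Since $\sum_t\theta^k_t=0$, that constant is $p(y_n)$.

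(ii) Fills stay in $[\min P^0-\Lambda J_0,\,\max P^0+\Lambda J_0]$, and $(1+\Lambda)I_t=\pi_t-P_{t-1}$. This gives the upper bound. For any rule with slippage at most $\Lambda$, Corollary~\ref{cor:impossible} gives $\sup_kJ_k\ge c/(1+\Lambda)$. Also $\osc(P^0)/n\le J_0\le L\Lip(Q)/n$, and $\osc P^0$ has a positive limit as $n\to\infty$.

(iii) Holdings stay strictly between the limits, so all $w_t$ can be taken equal. Then~\eqref{eq:I} is itself a convex combination.
\end{proof}

\begin{corollary}[Jumps without a feedback signature]\label{cor:sign}
In the setting of Theorem~\ref{thm:surcharge}, let $\Lambda=0$, let the market be nondegenerate, and let the news terms be independent $N(0,\sigma^2/n)$. In every round, the expected fraction of batches with $\sgn r_t=\sgn r_{t-1}$ is $\frac12+O(n^{-1/2})$. Yet for large $n$, some round has an impact of at least $c\sqrt n/\sigma$ standard deviations of news.
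\end{corollary}

\begin{proof}
Let $\beta_t=\E[\sgn r_t]$. Then $|\beta_t|\le\min(1,\sqrt n\,|I_t|/\sigma)$. The expected fraction is $\frac12+\frac1{2n}\sum_t\beta_t\beta_{t-1}$, which differs from $\frac12$ by at most $\sum_t|I_t|/(2\sigma\sqrt n)$. By Theorem~\ref{thm:surcharge}(i), $\sum_t|I_t|\le L\Lip(Q)$. The last claim is Corollary~\ref{cor:impossible}.
\end{proof}

\section{Connection to empirical evidence}\label{sec:empirical}

The pilot study~\cite{agentic2026} finds that time of day is among the three most influential inputs of every type of agent it trains, which supports our choice of policy class. It also proposes the hypothesis that rational agents raise volatility without raising crash frequency. Its agents have no price impact, so the mechanism studied here cannot operate in that experiment.

The theory makes three predictions, which we have not tested. First, a recurring price pattern should drift earlier in the day as agents learn it, at the speed in~\eqref{eq:speed}. Second, its largest single-batch move should not shrink in proportion to the batch length (Corollary~\ref{cor:impossible}). Third, large moves should be few and temporary under uniform-price execution (Theorem~\ref{thm:surcharge}), while stress should persist on path-independent pools with negligible fees (Theorem~\ref{thm:permanent}).

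\section{Implications for regulation}\label{sec:regulation}

Auditing reward functions does not ensure stability, since the agents in Theorem~\ref{thm:main} maximize expected profit and nothing else. Proving that learning converges to an efficient equilibrium does not ensure it either, since Theorem~\ref{thm:surcharge}(i) and Corollary~\ref{cor:impossible} hold in the same market. The sign-agreement frequency, which detects herding at an optimal rate~\cite{aldridge2026}, can stay near its no-feedback value throughout (Corollary~\ref{cor:sign}).

Execution design has two distinct effects. Uniform-price clearing makes the stress temporary. Restoring the smoothness of the market without learners requires slippage of order $n$. With $\Lambda\asymp n$, the surcharge $\Lambda I_t$ is proportional to the rate of net trading per unit of clock time, like the temporary impact of~\cite{ac2001}. A venue that shortens its batches should therefore raise $\Lambda$ in proportion.

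\section{Conclusion}\label{sec:conclusion}

A market of profit-seeking learners needs no herd to generate stress. Learning turns smooth predictable flow into jumps under every execution rule with bounded slippage, and a surcharge on the rate of trading is the best remedy up to constants. Our results concern price-taking agents and recurring flow. They do not cover large fees, inventory penalties, or optimizers such as Adam that rescale each coordinate adaptively. It also remains open whether the band alternative in Theorem~\ref{thm:permanent} can be removed, so that stress in a positive fraction of batches is the only possible outcome.

\end{document}
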